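# Input dimension and state-input invertibility in quantum reservoir computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing criteria for the injectivity of quantum reservoir filters rest on state-input (SI) invertibility, which asks that two consecutive states determine the input fed between them. We determine how many real input features these criteria can accommodate. Consider $m$ qubits, a continuous encoding that uses one ancilla qubit per step, and inputs that fill a possibly small ball. The maximal number of features is exactly $2^{m+1}-2$ if SI-invertibility must hold at every state with two-sided Lipschitz bounds. It is exactly $2m$ if the current state alone must determine the input, whatever the previous state was. It is exactly $4^m-1$ if the filter need only be injective for some choice of noise. For a $d$-level reservoir and a $k$-level ancilla with $2\le k\le d$, we find the first of these numbers up to an additive $2k-3$. We also show that, for $m\ge5$, one ancilla qubit carries $2^{m-2}$ features with Lipschitz bounds independent of $m$.

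## I. Introduction

Quantum reservoir computing (QRC) processes a time series by driving a quantum system with it and training only a readout [3,4]. Recent theory has studied when such a system responds to its input [2,5], which nonlinearities the encoding produces [7], and which functions of the input history the reservoir computes [8].

Martínez-Peña and Ortega [1] proposed injectivity of the reservoir filter as a further design requirement. They derive it from SI-invertibility, a notion due to Manjunath and collaborators [6], and they test SI-invertibility through the rank of the derivative with respect to the input. Only reachable states matter for this test, but those states are hard to describe. Both the definition in Ref. [1] and the numerical fallback suggested there therefore use the whole state space. The restriction noted on the number $n$ of input features is $n\le d^2-1$, where $d$ is the Hilbert space dimension.

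We ask how far this approach can go. The answer depends on the dimension $k$ of the ancilla that the encoding consumes at each step. A unitary encoding ($k=1$) is never SI-invertible, since it fixes the maximally mixed state. The next case, $k=2$, includes the standard protocol that overwrites one qubit with a pure state [3], which carries at most two features. For $m$ qubits and $k=2$ we obtain the following exact limits, over all continuous encodings whose input set has nonempty interior.

| Requirement | Largest $n$ |
|---|---|
| The current state determines the input, for every previous state | $2m$ |
| Two consecutive states determine the input, for every previous state and with Lipschitz bounds | $2^{m+1}-2$ |
| The filter is injective for some strictly contractive noise | $4^m-1$ |

These are the dimensions of the sets of pure product states, pure states, and mixed states of the whole register.

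The middle line is the exact range of the rank test of Ref. [1] on the whole state space. It lies exponentially above the first line, so comparing state sequences is far more powerful than comparing single states. It lies quadratically below the last line. We show that this loss cannot be avoided if filter inversion must be stable uniformly over the reset channels.

The closest earlier results that we know outside QRC concern tomography. Heinosaari, Mazzarella, and Wolf [9] combine topological obstructions with generic constructions to count measurements, and we follow that general strategy. Gutoski and Johnston [10] identify channels with few Kraus operators using probes chosen by the experimenter. Here, in contrast, every single probe state must identify the channel. The limits do not come from counting channel parameters [11], since channels with two Kraus operators already have about $3d^2$ of them.

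Our algebraic obstructions are of the kind used for entangled subspaces [12,13]. The topological ones adapt arguments of Adams, Lax, and Phillips [14,15] and of Atiyah [16]. The constructions use the defect in the Schwarz inequality for channels [18].

Section II fixes the definitions and collects the tools. Section III contains the results. Proposition 5 gives the obstructions, Theorems 7 and 9 give the matching constructions, and Theorem 12 treats decoding from a single state. Corollary 14 assembles the table above, and Theorem 15 provides dimension-independent constants. Section IV discusses what remains open.

## II. Notation, definitions, and preliminary discussion

Let $\mathcal H=\mathbb C^d$ with $d\ge2$. We write $\mathcal S(\mathcal H)$ for the density matrices and $\mathrm{Herm}_d$ for the Hermitian matrices. The operator, trace, and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$, and $|\cdot|$ is the Euclidean norm. A channel is a completely positive trace-preserving map $\Phi$, and $\Phi^*$ is its adjoint.

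### A. Encodings and filters

Let $D_n\subset\mathbb R^n$ be compact with nonempty interior. An *$(n,k)$-encoding* is a continuous family $(\mathcal J_z)_{z\in D_n}$ of channels on $\mathcal H$, each of which can be written with $k$ Kraus operators. Equivalently,
$$\mathcal J_z(\rho)=\mathrm{tr}_a(V_z\rho V_z^\dagger)$$
for an isometry $V_z:\mathcal H\to\mathcal H\otimes\mathbb C^k$, where $\mathrm{tr}_a$ discards the ancilla $\mathbb C^k$.

Given a channel $\mathcal E$ that is strictly contractive in trace norm, the *contracted-encoding* reservoir of Ref. [1] is
$$\rho_t=\mathcal E\big(\mathcal J_{z_t}(\rho_{t-1})\big).\tag{1}$$
Every input sequence $\underline z=(z_t)_{t\le0}$ has a unique solution $(\rho_t)_{t\le0}$, and the *filter* maps $\underline z$ to this solution. We denote by $U_{\epsilon,\sigma}$ the filter obtained with the reset channel
$$\mathcal E(\rho)=(1-\epsilon)\rho+\epsilon\sigma,\qquad 0<\epsilon<1,\quad\sigma\in\mathcal S(\mathcal H).$$

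### B. Notions of invertibility

**Definition 1.** An encoding is

1. *SI-invertible* if $\mathcal J_z(\rho)\ne\mathcal J_{z'}(\rho)$ for all $z\ne z'$ and all states $\rho$;
2. *stably SI-invertible* if there are $\kappa,\kappa'>0$ such that, for all $z,z'$ and all states $\rho$,
$$\kappa|z-z'|\le\|\mathcal J_z(\rho)-\mathcal J_{z'}(\rho)\|_1\le\kappa'|z-z'|;\tag{2}$$
3. *instantaneously invertible* if $\mathcal J_z(\rho)\ne\mathcal J_{z'}(\rho')$ for all $z\ne z'$ and all states $\rho,\rho'$.

Let $n_{\rm SI}(d,k)$, $n_{\rm st}(d,k)$, and $n_{\rm inst}(d,k)$ be the largest $n$ for which an $(n,k)$-encoding has the respective property, or zero if there is none. Let $n_{\rm fil}(d,k)$ be the largest $n$ for which some $(n,k)$-encoding and some $\mathcal E$ give an injective filter.

If the composition $\mathcal E\circ\mathcal J_z$ is SI-invertible, is instantaneously invertible, or satisfies the lower bound in (2), then the same holds for $\mathcal J_z$. The converse is true when $\mathcal E$ is invertible as a linear map. Our obstructions therefore apply to every noise channel, and our constructions of these three kinds survive every invertible one.

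Write $\partial_v$ for the derivative with respect to $z$ in the direction $v\in\mathbb R^n$. The *rank condition* of Ref. [1] holds at $(\rho,z)$ if $v\mapsto\partial_v\mathcal J_z(\rho)$ is injective. We use it only locally in $z$, because it does not imply global injectivity by itself. For example, it holds everywhere for the encoding that replaces any qubit state by $e^{-iz\sigma_y/2}|0\rangle$, $z\in[0,4\pi]$.

**Lemma 2.** *(i) A stably SI-invertible encoding is differentiable at almost every interior point $z$, and at such a point it satisfies the rank condition for all states.*

*(ii) Let an encoding be $C^1$ near an interior point $z_0$. Suppose that the rank condition holds at $(\rho,z_0)$ for all $\rho$ in a compact set $\mathcal K$ of states. Then, on some closed ball around $z_0$, both (2) and the rank condition hold for all $\rho\in\mathcal K$.*

*Proof.* (i) States span all operators, so $z\mapsto\mathcal J_z$ is Lipschitz and Rademacher's theorem applies. The lower bound in (2) passes to the derivative.

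(ii) Let $2\kappa>0$ be the minimum of $\|\partial_v\mathcal J_{z_0}(\rho)\|_1$ over $|v|=1$ and $\rho\in\mathcal K$. Choose a ball on which $\|\partial_v\mathcal J_z(\rho)-\partial_v\mathcal J_{z_0}(\rho)\|_1\le\kappa$ for all these $v$ and $\rho$. Integrating along the segment from $z'$ to $z$ gives (2). ∎

Thus $n_{\rm st}(d,k)$ is also the largest $n$ for which a $C^1$ encoding passes the rank test at all states and inputs. The next result explains why it is natural to test all states.

**Proposition 3.** *A Lipschitz encoding is stably SI-invertible if and only if there is $c>0$ such that, for all $\epsilon,\sigma$ and all input sequences,*
$$\sup_t\|U_{\epsilon,\sigma}(\underline z)_t-U_{\epsilon,\sigma}(\underline z')_t\|_1\ge c(1-\epsilon)\sup_t|z_t-z_t'|.\tag{3}$$

*Proof.* The two solutions satisfy
$$\rho_t-\rho_t'=(1-\epsilon)\big[(\mathcal J_{z_t}-\mathcal J_{z_t'})(\rho_{t-1})+\mathcal J_{z_t'}(\rho_{t-1}-\rho_{t-1}')\big].\tag{4}$$
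Channels do not increase trace distances, so (2) gives (3) with $c=\kappa/2$.

Conversely, take two sequences that differ only at $t=0$. Then (3) reads $\|(\mathcal J_{z_0}-\mathcal J_{z_0'})(\rho_{-1})\|_1\ge c|z_0-z_0'|$. Since $\|\rho_{-1}-\sigma\|_1\le2(1-\epsilon)$, letting $\epsilon\to1$ gives the lower bound in (2) at the arbitrary state $\sigma$. ∎

### C. Geometric tools

Dimensions of parameter sets are real unless stated otherwise. A property holds for *generic* $\theta$ in a finite-dimensional vector space $\Theta$ if it holds outside a semialgebraic set of positive codimension. Finitely many generic properties hold together on a dense set. We use the following standard count [19].

**(G)** Let $\Lambda$ be a semialgebraic set of *labels*, and let $Z\subset\Theta\times\Lambda$ be semialgebraic. If every slice $\{\theta:(\theta,\ell)\in Z\}$ has codimension greater than $\dim\Lambda$, then a generic $\theta$ lies in no slice.

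We also use three facts about complex K-theory. Let $\xi$ be the line bundle over $\mathbb{RP}^{n-1}$ obtained from $S^{n-1}\times\mathbb C$ by identifying $(v,c)$ with $(-v,-c)$. Put $\alpha=[\xi]-1$.

**(K1)** The group $K(S^{n-1})$ is torsion-free [17].

**(K2)** In $K(\mathbb{RP}^{n-1})$, the class $\alpha$ has order $2^{\lfloor(n-1)/2\rfloor}$ and satisfies $\alpha^2=-2\alpha$ [14].

**(K3)** The operations $\gamma_t=\sum_j\gamma^jt^j$ satisfy $\gamma_t(a+b)=\gamma_t(a)\gamma_t(b)$ and $\gamma_t(\alpha)=1+t\alpha$. If $Q$ is a bundle of rank $q$, then $\gamma^j([Q]-q)=0$ for $j>q$ [17].

To apply these facts we need continuous dilations.

**Lemma 4.** *For every $(n,k)$-encoding, the isometries $V_z$ can be chosen continuously on some closed ball in $D_n$.*

*Proof.* Choose an interior point at which the rank $r\le k$ of the Choi matrix $C_z$ is maximal among interior points. Near it the rank is constant, so the range of $C_z$ has a continuous orthonormal basis $e_1(z),\dots,e_r(z)$. With $c_i=C_z^{1/2}e_i(z)$ we have $C_z=\sum_ic_ic_i^\dagger$. Reshaping the $c_i$ gives continuous Kraus operators, to which we add $k-r$ zero operators. ∎

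Whenever we use this lemma, we change the input coordinates affinely so that the ball is the unit ball.

## III. Results

### A. Obstructions to SI-invertibility

**Proposition 5.** *(i) If $2\le k\le d$, then*
$$n_{\rm st}(d,k)\le2(k-1)d-(k-1)^2-1.$$
*Above this bound, the rank condition fails at some pure state at every interior point of differentiability.*

*(ii) For every $k$,*
$$n_{\rm SI}(d,k)\le2(k-1)d+2\log_2(kd)+2.$$

*(iii) Both $n_{\rm SI}(d,k)$ and $n_{\rm fil}(d,k)$ are at most $d^2-1$. If $k\le2d-2$, then $n_{\rm SI}(d,k)<d^2-1$.*

*Proof.* (i) Let $z_0$ be an interior point of differentiability, and let $K_1,\dots,K_k$ be Kraus operators of $\mathcal J_{z_0}$. The homogeneous polynomial $\det(aK_1+bK_2)$ has a nontrivial complex zero. Hence there is a unit vector $\psi$ for which $K_1\psi$ and $K_2\psi$ are linearly dependent. The state $\omega=\mathcal J_{z_0}(\psi\psi^\dagger)$ then has rank $r$ with $1\le r\le k-1$.

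For $\phi\in\ker\omega$, the nonnegative function $z\mapsto\langle\phi,\mathcal J_z(\psi\psi^\dagger)\phi\rangle$ vanishes at $z_0$, so its derivative vanishes there. Every $\partial_v\mathcal J_{z_0}(\psi\psi^\dagger)$ is thus a traceless Hermitian matrix whose compression to $\ker\omega$ is zero. Such matrices form a space of dimension
$$d^2-(d-r)^2-1\le2(k-1)d-(k-1)^2-1.$$
This proves the second assertion, and Lemma 2(i) gives the first.

(ii) Apply Lemma 4 to an SI-invertible encoding. For $v\in S^{n-1}$, the operator $V_v-V_{-v}$ is injective, because $V_v\psi=V_{-v}\psi$ implies $\mathcal J_v(\psi\psi^\dagger)=\mathcal J_{-v}(\psi\psi^\dagger)$. This operator is odd in $v$, so it embeds the trivial bundle of rank $d$ over $\mathbb{RP}^{n-1}$ into $\xi^{\oplus kd}$.

The orthogonal complement $Q$ has rank $q=(k-1)d$ and satisfies $[Q]-q=kd\,\alpha$. By (K2) and (K3),
$$0=\gamma^{q+1}(kd\,\alpha)=\binom{kd}{q+1}\alpha^{q+1}=(-2)^q\binom{kd}{q+1}\alpha .$$
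By Kummer's theorem, a power of two dividing this nonzero binomial coefficient is at most $kd$. Therefore $\lfloor(n-1)/2\rfloor\le q+\log_2(kd)$, which gives the bound.

(iii) Fix the previous state, or the past inputs, and vary the present input. This gives a continuous injection of $D_n$ into $\mathcal S(\mathcal H)\subset\mathbb R^{d^2-1}$, so $n\le d^2-1$ by invariance of domain.

Suppose that an SI-invertible encoding has $n=d^2-1$, and let $z_0$ be an interior point. Invariance of domain shows that $\mathcal J_{z_0}(\rho)$ lies in the interior of $\mathcal S(\mathcal H)$, and hence is invertible, for every state $\rho$.

The equations $\phi^\top K_i\psi=0$ are $k$ hyperplane sections of the Segre variety $\mathbb{CP}^{d-1}\times\mathbb{CP}^{d-1}$, which has complex dimension $2d-2$. They have a solution if $k\le2d-2$. In that case $\mathcal J_{z_0}(\psi\psi^\dagger)$ is singular, a contradiction. ∎

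### B. Encodings that attain the bounds

The constructions in this subsection deform one fixed channel. Let $\Phi(\rho)=\sum_{i=1}^kK_i\rho K_i^\dagger$ be a channel, with isometry $V\psi=\sum_iK_i\psi\otimes e_i$. Let $v\mapsto X_v$ be a linear map from $\mathbb R^n$ to $\mathrm{Herm}_d$, and define
$$H_v=\Phi^*(X_v),\qquad B_v=(X_v\otimes I)V-VH_v .$$
Then
$$V^\dagger B_v=0,\qquad V^\dagger(X_v\otimes I)B_v=B_v^\dagger B_v=\Phi^*(X_v^2)-H_v^2.$$
The operator $\Omega_z=B_zV^\dagger-VB_z^\dagger-iVH_zV^\dagger$ is anti-Hermitian and linear in $z$. Hence
$$\mathcal J_z(\rho)=\mathrm{tr}_a\big(e^{\Omega_z}V\rho V^\dagger e^{-\Omega_z}\big)\tag{5}$$
is a real-analytic $(n,k)$-encoding on any closed ball. Since $\Omega_vV=B_v-iVH_v$, its derivative at $z=0$ is
$$L_v(\rho)=\mathrm{tr}_a\big(B_v\rho V^\dagger+V\rho B_v^\dagger\big)-i\,\Phi([H_v,\rho]).\tag{6}$$
When we pair (6) with $X_v$, the commutator contributes $-i\,\mathrm{tr}(H_v[H_v,\rho])=0$. We obtain
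$$\mathrm{tr}\big(X_vL_v(\rho)\big)=2\|B_v\rho^{1/2}\|_2^2.\tag{7}$$
This identity reduces the rank condition at all mixed states to a condition on vectors.

**Lemma 6.** *Let $K_1,\dots,K_k$ be matrices for which $\Phi(A)=\sum_iK_iAK_i^\dagger$ is an invertible linear map. Let $X:\mathbb R^n\to\mathrm{Herm}_d$ be linear. Suppose that the system*
$$(X_v-\lambda I)K_i\psi=0,\qquad i=1,\dots,k,\tag{8}$$
*has no solution with $v\ne0$, $\lambda\in\mathbb R$, and $\psi\ne0$. Then $n_{\rm st}(d,k)\ge n$.*

*Proof.* The matrix $S=\sum_iK_i^\dagger K_i$ is invertible, since $S\psi=0$ implies $\Phi(\psi\psi^\dagger)=0$. Replacing $K_i$ by $K_iS^{-1/2}$ preserves both hypotheses and makes $\Phi$ a channel.

Consider the encoding (5), and suppose that $L_v(\rho)=0$ for a state $\rho$. By (7) we have $B_v\rho=0$. The first term of (6) therefore vanishes, and the invertibility of $\Phi$ gives $[H_v,\rho]=0$.

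The range of $\rho$ is thus invariant under $H_v$ and contains an eigenvector $\psi$ of $H_v$, with a real eigenvalue $\lambda$. For this vector, the equation $B_v\psi=0$ is exactly (8). Hence $v=0$. The rank condition holds at $z=0$ for all states, and Lemma 2(ii) applies. ∎

From now on, a *solution* of (8) always has $v\ne0$ and $\psi\ne0$.

**Theorem 7.** *(i) For $2\le k\le d$,*
$$2(k-1)d-k^2+1\le n_{\rm st}(d,k)\le2(k-1)d-(k-1)^2-1 .$$

*(ii) Each of the equalities $n_{\rm st}(d,k)=d^2-1$ and $n_{\rm SI}(d,k)=d^2-1$ holds if and only if $k\ge2d-1$.*

*Proof.* In view of Proposition 5, only the constructions remain. The map $\Phi$ is invertible for generic $K_1,\dots,K_k$. Indeed, its determinant is a polynomial in their real coordinates, and it is nonzero at $(I,0,\dots,0)$.

(i) Apply (G) to the parameters $(X,K_1,\dots,K_k)$. Take as labels the triples $(v,\lambda,[\psi])\in S^{n-1}\times\mathbb R\times\mathbb{CP}^{d-1}$, which form a set of dimension $n+2d-2$. For a fixed label, the map
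$$(X,K_1,\dots,K_k)\mapsto(X_v-\lambda I,K_1\psi,\dots,K_k\psi)$$
is an affine surjection onto $\mathrm{Herm}_d\times\mathcal H^k$.

Hermitian matrices of rank $d-j$ have codimension $j^2$. Placing $k$ vectors in the kernel of such a matrix imposes $2k(d-j)$ further conditions. Since
$$j^2+2k(d-j)=2kd-k^2+(j-k)^2,$$
the slice defined by (8) has codimension at least $2kd-k^2$. This exceeds $n+2d-2$ when $n=2(k-1)d-k^2+1$. Lemma 6 then applies to generic parameters.

(ii) Let $k\ge2d-1$. For fixed $[\phi],[\psi]\in\mathbb{CP}^{d-1}$, the equations $\langle\phi,K_i\psi\rangle=0$ have codimension $2k>4d-4$. By (G), for generic $K_1,\dots,K_k$ the vectors $K_i\psi$ span $\mathcal H$ for every $\psi\ne0$. Then (8) forces $X_v=\lambda I$. We may therefore apply Lemma 6 with $X$ an isomorphism onto the traceless Hermitian matrices. ∎

For $k=2$, Theorem 7 leaves the two values $2d-3$ and $2d-2$. At $n=2d-2$ the count above has as many unknowns as equations, so it is inconclusive. We get past it by imposing a circle symmetry. The symmetry removes one unknown away from its fixed points, and the fixed points reproduce the same problem in half the dimension.

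**Lemma 8.** *Let $d=2^m$ and $M_d=\mathrm{diag}(0,1,\dots,d-1)$. There is a linear map $X:\mathbb R^{2d-2}\to\mathrm{Herm}_d$ for which (8), with $K_1=I$ and $K_2=M_d$, has no solution.*

*Proof.* Call such a map *admissible*. Admissible maps form an open set. Indeed, a solution can be normalized to $|v|=|\psi|=1$, and then $|\lambda|\le\|X_v\|$, so a limit of maps with solutions has a solution.

We use induction on $m$, starting from the vacuous case $d=1$. Let $d=2s$ and write
$$v=(x,y)\in\mathbb R^{2s-2}\times\mathbb C^s\cong\mathbb R^{2d-2},\qquad\psi=(\psi_1,\psi_2)\in\mathbb C^s\oplus\mathbb C^s.$$
Note that $M_d=M_s\oplus(M_s+sI)$. Set
$$X_v=\begin{pmatrix}A_x&Y_y\\Y_y^\dagger&A'_x\end{pmatrix},$$
where $A,A':\mathbb R^{2s-2}\to\mathrm{Herm}_s$ are real-linear and $Y:\mathbb C^s\to\mathbb C^{s\times s}$ is complex-linear. We exclude solutions in four cases.

*Case 1: $y=0$.* The system splits into two systems in dimension $s$. The vectors $\psi_2$ and $(M_s+sI)\psi_2$ span the same space as $\psi_2$ and $M_s\psi_2$. Hence there is no solution when $A$ and $A'$ are admissible. By induction, this holds on a nonempty open set of triples $(A,A',Y)$.

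*Case 2: $x=0$ and $\lambda\ne0$.* Here $X_v$ anticommutes with $W=I\oplus(-I)$. The vectors $\psi$ and $M_d\psi$ lie in the $\lambda$-eigenspace of $X_v$, while $W\psi$ lies in the $(-\lambda)$-eigenspace. Therefore
$$\big\langle\psi,\,W\big(M_d-(s-\tfrac12)I\big)\psi\big\rangle=0 .$$
The matrix in this expression is negative definite, so there is no solution.

*Case 3: $x=0$ and $\lambda=0$.* Now $Y_y$ annihilates $\psi_2$ and $M_s\psi_2$, and $Y_y^\dagger$ annihilates $\psi_1$ and $M_s\psi_1$. Some $\psi_a$ is nonzero, and we use $([y],[\psi_a])\in\mathbb{CP}^{s-1}\times\mathbb{CP}^{s-1}$ as the label.

If $\psi_a$ is not an eigenvector of $M_s$, the slice has codimension $4s$ and the labels have dimension at most $4s-4$. If it is an eigenvector, the slice has codimension $2s$. The labels then have dimension $2s-2$, because $M_s$ has finitely many eigenlines. By (G), a generic $Y$ has no solution of either kind.

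*Case 4: $x\ne0$ and $y\ne0$.* The unitary $R=e^{i\theta}I\oplus I$ commutes with $M_d$ and satisfies
$$RX_{(x,y)}R^\dagger=X_{(x,e^{i\theta}y)}.$$
Using this symmetry and a positive rescaling of $(x,y,\lambda)$, we may assume that the first nonzero coordinate of $y$ equals $1$. The triples $(x,y,\lambda)$ then form a set of dimension $2(2s-2)+1=2d-3$. For each of them, $(A,A',Y)\mapsto X_v-\lambda I$ is an affine surjection onto $\mathrm{Herm}_d$.

If $\psi$ is not an eigenvector of $M_d$, this matrix must annihilate a fixed complex two-dimensional subspace. That condition has codimension $d^2-(d-2)^2=4d-4$, whereas the labels $(x,y,\lambda,[\psi])$ have dimension $4d-5$. If $\psi$ is an eigenvector, the codimension is $2d-1$ and the labels have dimension $2d-3$. By (G), a generic triple $(A,A',Y)$ has no solution of either kind.

The generic conditions of Cases 3 and 4 hold at some point of the open set of Case 1. This completes the induction. ∎

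**Theorem 9.** *If $d=2^m$, then $n_{\rm st}(d,2)=2d-2$. The maximum is attained by a real-analytic encoding whose channels are all invertible as linear maps.*

*Proof.* The upper bound is Proposition 5(i). The map $A\mapsto A+M_dAM_d$ multiplies the entry $(a,b)$, $0\le a,b<d$, by $1+ab$, so it is invertible. Lemmas 6 and 8 then give the encoding. Since $\mathcal J_0$ is invertible, so is $\mathcal J_z$ on a small ball. ∎

The obvious way to inject $2d-2$ features is to overwrite the whole register with a pure state. That takes $m$ ancilla qubits and erases the previous state. Theorem 9 injects as many features with one ancilla qubit, and keeps distinct previous states distinct.

The obstruction disappears if the noise is fixed in advance and keeps the reservoir away from singular states.

**Proposition 10.** *For every $d$ and every $\epsilon\in(0,1)$, there is a $(d^2-1,2)$-encoding for which $U_{\epsilon,I/d}$ is injective. Hence $n_{\rm fil}(d,2)=d^2-1$.*

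*Proof.* Let $N$ be the nilpotent Jordan block of size $d$. In (5), take $K_1=(I+N^\dagger N)^{-1/2}$ and $K_2=NK_1$, and let $X$ be an isomorphism onto the traceless Hermitian matrices.

If $B_v=0$, then $X_vK_i=K_iH_v$ for $i=1,2$, and so $X_vN=NX_v$. A Hermitian matrix that commutes with $N$ is scalar, so $v=0$.

By (7), the rank condition therefore holds at $z=0$ on the compact set $\mathcal K=\{\rho\in\mathcal S(\mathcal H):\rho\ge\epsilon I/d\}$. This set contains every reachable state. Restrict the inputs to the ball given by Lemma 2(ii). If two input sequences have the same solution, then (4) and (2) show that they coincide. The upper bound is Proposition 5(iii). ∎

### C. Instantaneous invertibility

We now ask how many features can be read without knowing the previous state. Let $\nu=\nu(d)$ be the exponent of the largest power of two that divides $d$.

**Example 11.** Let $d=2s$. Since $2^{\nu-1}$ divides $s$, the Jordan–Wigner construction gives pairwise anticommuting Hermitian unitaries $P_1,\dots,P_{2\nu-1}$ on $\mathbb C^s$. For $z\in\mathbb R^{2\nu}$, consider the Hurwitz–Radon family
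$$\Gamma_z=z_{2\nu}I+i\sum_{j<2\nu}z_jP_j,\qquad\Gamma_z^\dagger\Gamma_z=|z|^2I.$$
Define isometries $R_z:\mathbb C^s\to\mathbb C^d$ by $R_z\phi=(\phi,\Gamma_z\phi)/\sqrt{1+|z|^2}$. Their ranges intersect trivially for distinct inputs, because $\Gamma_z-\Gamma_{z'}=\Gamma_{z-z'}$ is injective.

Let $\mathrm{tr}_1$ discard the first factor of $\mathcal H=\mathbb C^2\otimes\mathbb C^s$. The channel $\mathcal J_z(\rho)=R_z\,\mathrm{tr}_1(\rho)R_z^\dagger$ has two Kraus operators, and its outputs are supported in the range of $R_z$. This is an instantaneously invertible $(2\nu,2)$-encoding.

No continuous encoding with one ancilla qubit does better.

**Theorem 12.** *For every $d$, $n_{\rm inst}(d,2)=2\nu(d)$.*

*Proof.* Take an instantaneously invertible $(n,2)$-encoding with $n\ge1$, and apply Lemma 4. For $v\in S^{n-1}$, the compact convex sets $\mathcal J_v(\mathcal S(\mathcal H))$ and $\mathcal J_{-v}(\mathcal S(\mathcal H))$ are disjoint, so an observable separates them strictly. After subtracting a multiple of the identity, we see that the convex cone
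$$\mathcal C(v)=\{O\in\mathrm{Herm}_d:\ \mathcal J_v^*(O)>0>\mathcal J_{-v}^*(O)\}$$
is nonempty. For fixed $O$, membership in $\mathcal C(v)$ is an open condition on $v$. A partition of unity therefore gives a continuous choice $O'_v\in\mathcal C(v)$. Since $\mathcal C(-v)=-\mathcal C(v)$, the odd function $O_v=O_v'-O'_{-v}$ also takes values in $\mathcal C(v)$.

Let $E_v$ be the sum of the eigenspaces of $O_v$ with positive eigenvalues, and let $\Pi_v$ be its orthogonal projection. Then $E_{-v}$ is the corresponding negative subspace of $O_v$. Because $V_v^\dagger(O_v\otimes I)V_v>0$, the map
$$(\Pi_v\otimes I)V_v:\mathcal H\to E_v\otimes\mathbb C^2\tag{9}$$
is injective. Thus the orthogonal subspaces $E_v$ and $E_{-v}$ both have complex dimension at least $d/2$. It follows that $d$ is even, that $O_v$ is invertible, and that
$$E_v\oplus E_{-v}=\mathcal H.\tag{10}$$

In particular, $\Pi_v$ is continuous, and the spaces $E_v$ form a bundle $E$ of rank $d/2$ over $S^{n-1}$. The map (9) is now an isomorphism, so it trivializes $E\oplus E$. By (K1), we have $[E]=d/2$ in $K(S^{n-1})$.

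For a bundle $F$ over the sphere, let $\pi_*F$ be the bundle over $\mathbb{RP}^{n-1}$ with fibers $F_v\oplus F_{-v}$. This operation is additive, so it acts on K-groups. It sends the trivial line bundle to $1\oplus\xi$. By (10), it sends $E$ to the trivial bundle of rank $d$. Consequently,
$$d=\pi_*[E]=\tfrac d2\,(1+[\xi])=d+\tfrac d2\,\alpha .$$
By (K2), $2^{\lfloor(n-1)/2\rfloor}$ divides $d/2$, which means that $n\le2\nu$. Example 11 gives equality. ∎

**Remark 13.** The logarithmic limit is specific to a two-level ancilla. For $d\ge3$, put $s=\lceil d/3\rceil$ and $\ell=d-2s+1$. Let $\Gamma_z:\mathbb C^s\to\mathbb C^{d-s}$ be multiplication of polynomials by the polynomial with coefficient vector $z\in\mathbb C^\ell$. It is injective for $z\ne0$.

Embed $\mathcal H$ in $\mathbb C^3\otimes\mathbb C^s$, discard $\mathbb C^3$, and apply the isometry $\binom{I}{\Gamma_z}(I+\Gamma_z^\dagger\Gamma_z)^{-1/2}$. As in Example 11, the outputs for distinct inputs are supported in subspaces that intersect trivially. Hence $n_{\rm inst}(d,3)\ge2\ell$, which grows linearly in $d$.

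Theorems 9 and 12 and Proposition 10 give the table in the introduction.

**Corollary 14.** *For a register of $m\ge1$ qubits and one ancilla qubit,*
$$n_{\rm inst}(2^m,2)=2m,\qquad n_{\rm st}(2^m,2)=2^{m+1}-2,\qquad n_{\rm fil}(2^m,2)=4^m-1.$$

### D. Dimension-independent stability

The generic constructions give no control on the constants in (2). We now show that the exponential gap between the first two numbers in Corollary 14 persists when these constants are fixed.

**Theorem 15.** *There are universal constants $\kappa,\kappa'>0$ with the following property. For every $n\ge5$ and $d=4n$, some real-analytic $(n,2)$-encoding on the unit ball satisfies (2) at all states.*

*Proof.* Put $s=2n$. All constants in this proof are independent of $n$.

*Step 1.* We find linear maps $A,G:\mathbb R^n\to\mathrm{Herm}_s$ and constants $C_0\ge1$ and $\eta>0$ such that, for all unit vectors $v$,
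$$\|A_v\|,\|G_v\|\le C_0,\qquad G_v^2+A_vG_v^2A_v\ge\eta I.\tag{11}$$

Let $A_v=\sum_jv_jA^{(j)}$ and $G_v=\sum_jv_jG^{(j)}$, where the $2n$ matrices are independent samples from the Gaussian unitary ensemble with entry variance $1/s$. For unit $v$, the matrices $A_v$ and $G_v$ are again independent samples. For unit $v$ and $\phi$, the variables $\langle\phi,A_v\phi\rangle$ and $\langle\phi,G_v\phi\rangle$ are centered Gaussians of variance $1/s$. The usual union bound over nets in $v$ and $\phi$ [20] shows that, for a large $C_0$, the norm bounds in (11) hold on an event $\mathcal F$ of probability at least $3/4$.

We need one small-ball estimate. Consider a vector with $r\ge s$ independent centered real Gaussian coordinates, each of variance at least $1/(2s)$. Its density is at most $(s/\pi)^{r/2}$, and the unit ball has volume at most $(2\pi e/r)^{r/2}$. Its norm is therefore at most $t$ with probability at most $(3t)^r$.

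Fix unit vectors $v$ and $\psi\in\mathbb C^s$, and put
$$f(v,\psi)=|G_v\psi|+|G_vA_v\psi|.$$
Let $\Pi$ project onto $\psi^\perp$, and set $w=\Pi A_v\psi$ and $\hat w=w/|w|$. On $\mathcal F$, the inequality $f(v,\psi)\le\delta$ implies $|G_v\psi|\le\delta$ and $|G_vw|\le C_0\delta$. With $\tau=\sqrt{C_0\delta}$, the latter forces $|w|\le\tau$ or $|\Pi G_v\hat w|\le\tau$.

The vector $w$ has $2s-2$ real Gaussian coordinates and is independent of $G_v$. Condition on $A_v$, and write $G_v$ in an orthonormal basis that starts with $\psi,\hat w$. By unitary invariance, $G_v\psi$ and $\Pi G_v\hat w$ are independent, with $2s-1$ and $2s-3$ real Gaussian coordinates. For $3\tau\le1$, we conclude that
$$\Pr\big(\mathcal F\text{ and }f(v,\psi)\le\delta\big)\le2(3\delta)^{2s-1}(3\tau)^{2s-3}.$$

On $\mathcal F$, the function $f$ is $3C_0^2$-Lipschitz in $v$ and $2C_0^2$-Lipschitz in $\psi$. Choose $\delta/(10C_0^2)$-nets of the two spheres, with at most $(30C_0^2/\delta)^{5s/2}$ pairs in total. If $f\le\delta/2$ somewhere, then $f\le\delta$ at one of these pairs. Since $s\ge10$, there is a constant $C_1$ such that
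$$\Pr\big(\mathcal F\text{ and }\min f\le\delta/2\big)\le C_1^s\delta^{(s-5)/2}\le(C_1\delta^{1/4})^s .$$
This is less than $1/2$ for a small constant $\delta$. Thus (11) holds with positive probability, with $\eta=\delta^2/8$.

*Step 2.* On $\mathcal H=\mathbb C^2\otimes\mathbb C^s$, use the encoding (5) with
$$K_1=\tfrac{\sqrt3}2I,\qquad K_2=\tfrac12\sigma_z\otimes I,\qquad X_v=I\otimes A_v+\sigma_x\otimes G_v .$$
The triangle inequality gives $\|\Phi(Y)\|_1\ge\frac12\|Y\|_1$ for every $Y$. A direct computation gives
$$H_v=I\otimes A_v+\tfrac12\sigma_x\otimes G_v,\qquad B_v^\dagger B_v=\tfrac34\,I\otimes G_v^2 .$$

Fix a unit vector $v$ and a state $\rho$. Abbreviate $A=I\otimes A_v$ and $G=I\otimes G_v$, and put
$$\beta=\|L_v(\rho)\|_1,\qquad g=\|G\rho^{1/2}\|_2 .$$
Equation (7) gives $\frac32g^2\le2C_0\beta$. By Hölder's inequality, $\|G\rho\|_1\le g$, and the first term of (6) has trace norm at most $2g$. It follows successively that
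$$\|[H_v,\rho]\|_1\le2\beta+4g,\qquad\|[A,\rho]\|_1\le2\beta+5g,\qquad\|GA\rho\|_1\le C_0(2\beta+6g).$$
The last bound uses $GA\rho=G[A,\rho]+G\rho A$. Taking the expectation of (11) in the state $\rho$, we obtain
$$\eta\le g^2+C_0^3(2\beta+6g).$$
Together with $\frac32g^2\le2C_0\beta$, this forces $\beta\ge\beta_0$ for a constant $\beta_0>0$.

*Step 3.* We have $\|\Omega_z\|\le4C_0|z|$. Since $\Omega_z$ is anti-Hermitian, Duhamel's formula bounds the first and second derivatives of $\mathcal J_z(\rho)$ in unit directions by $8C_0$ and $(8C_0)^2$ in trace norm. The ball and the constants in the proof of Lemma 2(ii) can therefore be chosen independently of $n$. Rescaling that ball to radius one finishes the proof. ∎

## IV. Discussion

The bound $n\le d^2-1$ describes SI-invertibility on the whole state space only when the ancilla has at least $2d-1$ levels. For a fixed ancilla dimension $k\ge2$ and large $d$, the correct scale is $2(k-1)d$. For qubit registers with one ancilla qubit, the rank test of Ref. [1] reaches exactly $2d-2$ features.

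By Proposition 3, no other criterion can certify more features for Lipschitz encodings if it is to guarantee the uniform stability (3). Going further requires information about the reachable set. Proposition 10 shows that such information can raise the limit all the way to $d^2-1$.

The results also measure the benefit of defining injectivity through state sequences. With one ancilla qubit, access to the previous state raises the number of recoverable features from linear to exponential in the number of reservoir qubits. This remains true with dimension-independent Lipschitz constants. As in Ref. [1], the outputs here are full density matrices, and we make no claim about measurement cost. The constructions are existence results and are not shown to have small circuits.

Three questions remain open. First, the two bounds in Theorem 7(i) differ by $2k-3$, and we close this gap only for $k=2$ and $d=2^m$. Second, without Lipschitz bounds we prove only
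$$2^{m+1}-2\le n_{\rm SI}(2^m,2)\le2^{m+1}+2m+4.$$
Third, for fixed $k\ge3$, Remark 13 and Proposition 5(ii) show that $n_{\rm inst}(d,k)$ grows linearly in $d$, but they do not determine the leading constant.

## References

[1] R. Martínez-Peña and J.-P. Ortega, Input-dependence in quantum reservoir computing, arXiv:2412.08322.

[2] R. Martínez-Peña and J.-P. Ortega, Quantum reservoir computing in finite dimensions, Phys. Rev. E **107**, 035306 (2023).

[3] K. Fujii and K. Nakajima, Harnessing disordered-ensemble quantum dynamics for machine learning, Phys. Rev. Applied **8**, 024030 (2017).

[4] J. Chen, H. I. Nurdin, and N. Yamamoto, Temporal information processing on noisy quantum computers, Phys. Rev. Applied **14**, 024065 (2020).

[5] S. Kobayashi, Q. H. Tran, and K. Nakajima, Coherence influx is indispensable for quantum reservoir computing, arXiv:2409.12693.

[6] G. Manjunath, A. de Clercq, and M. J. Steynberg, Universal set of observables for forecasting physical systems through causal embedding, arXiv:2105.10759.

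[7] L. C. G. Govia, G. J. Ribeill, G. E. Rowlands, and T. A. Ohki, Nonlinear input transformations are ubiquitous in quantum reservoir computing, arXiv:2107.00147.

[8] M. Jeanfavre, D. Marković, and G. Haack, What can a reservoir compute? Revealing computational structure from quantum dynamics, arXiv:2612.16542.

[9] T. Heinosaari, L. Mazzarella, and M. M. Wolf, Quantum tomography under prior information, Commun. Math. Phys. **318**, 355 (2013).

[10] G. Gutoski and N. Johnston, Process tomography for unitary quantum channels, arXiv:1309.0840.

[11] R. Iten and R. Colbeck, Smooth manifold structure for extreme channels, arXiv:1610.02513.

[12] K. R. Parthasarathy, On the maximal dimension of a completely entangled subspace for finite level quantum systems, Proc. Indian Acad. Sci. Math. Sci. **114**, 365 (2004).

[13] T. Cubitt, A. Montanaro, and A. Winter, On the dimension of subspaces with bounded Schmidt rank, J. Math. Phys. **49**, 022107 (2008).

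[14] J. F. Adams, Vector fields on spheres, Ann. of Math. **75**, 603 (1962).

[15] J. F. Adams, P. D. Lax, and R. S. Phillips, On matrices whose real linear combinations are nonsingular, Proc. Amer. Math. Soc. **16**, 318 (1965).

[16] M. F. Atiyah, Immersions and embeddings of manifolds, Topology **1**, 125 (1962).

[17] M. F. Atiyah, *K-Theory* (Benjamin, 1967).

[18] M.-D. Choi, A Schwarz inequality for positive linear maps on C\*-algebras, Illinois J. Math. **18**, 565 (1974).

[19] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998).

[20] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
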